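# A Unique Optimal Scheme Among Generalized Primal–Dual Hybrid Gradient Methods for Strongly Convex–Concave Saddle Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** He, Ma and Yuan added correction steps with constant step sizes to the primal–dual hybrid gradient method (PDHG). In the resulting five-parameter family they singled out a golden-ratio scheme for its symmetry. We ask whether symmetry has any bearing on speed. For bilinearly coupled problems that are strongly convex and strongly concave, with given moduli and a given bound on the coupling matrix, we prove that exactly one choice of the five constants is optimal in the worst case. It treats the two variables identically, and it is not the golden-ratio scheme. When the dual variable is initialized by a best response, an explicit ergodic average of this scheme satisfies the Chebyshev bound of the conjugate gradient method for the objective error at every iteration, although the problem may be nonsmooth and constrained. No deterministic method with as many matrix–vector products has a better dimension-independent guarantee. Every other choice of the constants has a strictly worse linear rate, however its iterates are averaged or otherwise post-processed. The uniqueness is stable as the condition number tends to infinity. In that limit, the worst-case iteration count is at least $5^{1/4}$ times the optimal one for the golden-ratio scheme, and at least $2/\sqrt3$ times the optimal one for every constant-parameter PDHG without correction.

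**Keywords** Saddle point problem · Primal–dual hybrid gradient method · Correction step · Convergence rate · Lower complexity bound · Chebyshev polynomial

## 1 Introduction

This paper concerns the model

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \Phi(x,y):=\theta_1(x)-y^TAx-\theta_2(y),\tag{1.1}$$

in which $\mathcal X\subseteq\mathbb R^n$ and $\mathcal Y\subseteq\mathbb R^m$ are nonempty, closed and convex. Given $\mu_1,\mu_2,L>0$, let $\mathcal P$ be the class of such problems, in all dimensions, for which $\|A\|\le L$ and each $\theta_i$ is finite and $\mu_i$-strongly convex. No smoothness is assumed. We write $\Phi^*$ for the saddle value and set

$$P(x)=\max_{y\in\mathcal Y}\Phi(x,y),\quad D(y)=\min_{x\in\mathcal X}\Phi(x,y),\quad \kappa=\frac{L^2}{\mu_1\mu_2},\quad q=\frac{\sqrt{1+\kappa}-1}{\sqrt{1+\kappa}+1}.$$

For (1.1), He, Ma and Yuan [10] introduced the following framework of generalized primal–dual hybrid gradient (PDHG) methods:

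$$\left\{\begin{aligned}
\tilde x^k&=\arg\min\{\Phi(x,y^k)+\tfrac r2\|x-x^k\|^2\mid x\in\mathcal X\},\\
\bar x^k&=\tilde x^k+\tau(\tilde x^k-x^k),\\
\tilde y^k&=\arg\max\{\Phi(\bar x^k,y)-\tfrac s2\|y-y^k\|^2\mid y\in\mathcal Y\},\\
x^{k+1}&=x^k-\alpha(x^k-\tilde x^k),\qquad y^{k+1}=y^k-\beta(y^k-\tilde y^k).
\end{aligned}\right.\tag{1.2}$$

A *scheme* is a choice $\mathcal S=(r,s,\tau,\alpha,\beta)$ of constants with $r,s,\alpha,\beta>0$ and $\tau\ge0$. Examples are the method of Chambolle and Pock [3] ($\alpha=\beta=1$), its relaxation in [11] ($\tau=1$, $\alpha=\beta$), and the method of Chang and Yang [5] ($\tau=0$, $\alpha<1=\beta$). For merely convex $\theta_i$, convergence is proved in [10] on a part of the surface $\alpha=\tau\beta$. Further convergence regions with $\alpha=\beta$ were found in [1, 14, 16].

Symmetry is the guiding theme of [10]. Its showpiece is the scheme with $\tau=(\sqrt5-1)/2$, $\alpha=1$ and $\beta=1+\tau$, called completely symmetric because both variables are extrapolated by the same factor. However, that scheme keeps the extrapolated $y$ as the next proximal center and discards the extrapolated $x$. The variables are treated alike only if $\alpha=\beta=1+\tau$, and no such scheme satisfies the conditions of [10]. This suggests a question. *Does symmetry make a scheme faster, and can a scheme without it be equally fast?*

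A fair comparison should let each scheme make the best use of its iterates. We start (1.2) from

$$x^0\in\mathcal X,\qquad y^0=\arg\max\{\Phi(x^0,y)\mid y\in\mathcal Y\}.\tag{1.3}$$

An *output rule* is any map that assigns a point $\hat x\in\mathcal X$ to the sets $\mathcal X,\mathcal Y$ and the vectors generated in the first $N$ iterations. Last iterates, ergodic averages and nonlinear extrapolations are all allowed. Define

$$e_N(\mathcal S)=\inf_{\text{output rules}}\ \sup\ \frac{P(\hat x)-\Phi^*}{P(x^0)-\Phi^*},\qquad \rho(\mathcal S)=\liminf_{N\to\infty}e_N(\mathcal S)^{1/(2N)},$$

where the supremum is over all problems in $\mathcal P$ and all nonoptimal $x^0\in\mathcal X$. Returning $x^0$ shows that $\rho(\mathcal S)\le1$.

Let $\mathcal S^*$ be the scheme with

$$\tau=q,\qquad \alpha=\beta=1+q,\qquad r/\mu_1=s/\mu_2=\sqrt{1+\kappa}-1,$$

that is,

$$\left\{\begin{aligned}
\tilde x^k&=\arg\min\{\Phi(x,y^k)+\tfrac r2\|x-x^k\|^2\mid x\in\mathcal X\},& x^{k+1}&=\tilde x^k+q(\tilde x^k-x^k),\\
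\tilde y^k&=\arg\max\{\Phi(x^{k+1},y)-\tfrac s2\|y-y^k\|^2\mid y\in\mathcal Y\},& y^{k+1}&=\tilde y^k+q(\tilde y^k-y^k).
\end{aligned}\right.\tag{1.4}$$

With $T_N$ denoting the Chebyshev polynomial, put $C_N=T_N(1+2/\kappa)=\frac12(q^{-N}+q^N)$.

**Theorem 1.1** *Fix $\mu_1,\mu_2,L>0$.*

1. *For every $N\ge1$ we have $e_N(\mathcal S^*)=C_N^{-2}$, and an explicit ergodic average attains this value. In particular, $\rho(\mathcal S^*)=q$.*
2. *No deterministic method that accesses $A$ only through $N$ products with $A^T$ and $N+1$ products with $A$ guarantees a ratio below $C_N^{-2}$ on $\mathcal P$.*
3. *Every scheme $\mathcal S\ne\mathcal S^*$ has $\rho(\mathcal S)>q$.*

Thus a scheme is either exactly optimal for every $N$, or worse than optimal by a factor that grows exponentially in $N$. Section 6 shows that this is not a borderline effect: as $\kappa\to\infty$, a scheme that stays away from $\mathcal S^*$ loses a constant factor in the iteration count.

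The closest earlier results are the following. Algorithm 3 of [3] reduces squared errors on $\mathcal P$ by the factor $1-2/\sqrt\kappa+O(1/\kappa)$ per iteration. So does the optimal proximal gradient method of [17] when it is applied to $P$. In comparison, $q^2=1-4/\sqrt\kappa+O(1/\kappa)$. Zhang, Hong and Zhang [19] proved a lower bound of order $q^{2N}$ for $N$ alternating sweeps. When $A$ is a multiple of the identity, the factor $q$ follows from the Peaceman–Rachford rate of Giselsson and Boyd [6] after strong convexity is moved from one function to the other, an idea developed by Briceño-Arias and Roldán [2]. Since PDHG is a lifted Douglas–Rachford method [15], we do not regard the asymptotic factor $q$ as our contribution. Our contributions are the uniqueness of the optimal scheme, its stability, and the exact objective bound with constant parameters.

Several ideas are borrowed. Geometric ergodic weights are used in [4]. Part 2 of Theorem 1.1 adapts Nemirovsky's argument [13]. On the simplest quadratic problems, (1.4) is Young's successive overrelaxation (SOR) [18], whose connection with Chebyshev polynomials is due to Golub and Varga [8]. Our periodic counterexamples are inspired by those for the heavy-ball method in [9, 12].

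Section 2 collects the variational inequalities satisfied by the iterates. Sections 3 and 4 prove the upper and lower bounds in parts 1 and 2, and Sect. 5 proves part 3. Section 6 measures the cost of leaving $\mathcal S^*$, and Sect. 7 concludes.

## 2 Preliminaries

### 2.1 Normalization

Passing to the variables $\sqrt{\mu_1}\,x$ and $\sqrt{\mu_2}\,y$ replaces $(r,s)$ by $(r/\mu_1,s/\mu_2)$ and changes neither $\tau,\alpha,\beta$ nor $e_N$. From now on we therefore assume

$$\mu_1=\mu_2=1,\qquad \|A\|^2\le\kappa=\frac{4q}{(1-q)^2}.\tag{2.1}$$

Then $\mathcal S^*$ has $r=s=2q/(1-q)$.

### 2.2 Variational Inequalities for the Subproblems

Let $\Omega=\mathcal X\times\mathcal Y$ and fix $u=(x,y)\in\Omega$. Put $\xi^k=x^k-x$ and $\eta^k=y^k-y$, and define the convex functions

$$g_1(x')=\Phi(x',y)-\Phi(x,y)-\tfrac12\|x'-x\|^2,\qquad g_2(y')=\Phi(x,y)-\Phi(x,y')-\tfrac12\|y'-y\|^2 .$$

The first subproblem in (1.2) is $(1+r)$-strongly convex. Comparing its values at $\tilde x^k$ and $x$ gives

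$$\Phi(\tilde x^k,y^k)-\Phi(x,y^k)\le-r(\tilde x^k-x)^T(\tilde x^k-x^k)-\tfrac12\|\tilde x^k-x\|^2 .$$

This inequality and its counterparts for $\tilde y^k$ and for (1.3) can be written as

$$g_1(\tilde x^k)\le(\tilde x^k-x)^T\{A^T\eta^k-r(\tilde x^k-x^k)-(\tilde x^k-x)\},\tag{2.2a}$$

$$g_2(\tilde y^k)\le(\tilde y^k-y)^T\{-A(\bar x^k-x)-s(\tilde y^k-y^k)-(\tilde y^k-y)\},\tag{2.2b}$$

$$g_2(y^0)\le-(\eta^0)^TA\xi^0-\|\eta^0\|^2 .\tag{2.2c}$$

## 3 Convergence Rate of the Symmetric Scheme (1.4)

Define

$$\begin{aligned}E_k&=q\|\xi^k\|^2+\|\eta^k\|^2+(1-q)(\eta^k)^TA\xi^k,\\ E_{k+1/2}&=\|\xi^{k+1}\|^2+q\|\eta^k\|^2-(1-q)(\eta^k)^TA\xi^{k+1}.\end{aligned}$$

Both are nonnegative, because $(1-q)\|A\|\le2\sqrt q$ by (2.1).

**Lemma 3.1** *For the iterates of (1.3)–(1.4) and every $u\in\Omega$,*

$$(1-q)g_2(y^0)\le q\|u^0-u\|^2-E_0,\tag{3.1a}$$

$$(1-q^2)g_1(\tilde x^k)\le qE_k-E_{k+1/2},\tag{3.1b}$$

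$$(1-q^2)g_2(\tilde y^k)\le qE_{k+1/2}-E_{k+1}.\tag{3.1c}$$

*Proof* Inequality (3.1a) is (2.2c) multiplied by $1-q$. From (1.4) and $r=2q/(1-q)$ we get

$$\tilde x^k-x=\frac{\xi^{k+1}+q\xi^k}{1+q},\qquad r(\tilde x^k-x^k)+(\tilde x^k-x)=\frac{\xi^{k+1}-q\xi^k}{1-q}.$$

The same identities hold for $y$, and $\bar x^k=x^{k+1}$. Hence (2.2a) and (2.2b) become

$$\begin{aligned}(1-q^2)g_1(\tilde x^k)&\le(1-q)(\eta^k)^TA(\xi^{k+1}+q\xi^k)-\|\xi^{k+1}\|^2+q^2\|\xi^k\|^2,\\
(1-q^2)g_2(\tilde y^k)&\le-(1-q)(\eta^{k+1}+q\eta^k)^TA\xi^{k+1}-\|\eta^{k+1}\|^2+q^2\|\eta^k\|^2 .\end{aligned}$$

These are (3.1b) and (3.1c). □

Let $w_k=(1-q^2)q^{-2k-2}$ and $\Gamma=q^{-2N}-1=\sum_{k<N}w_k$. We use the averages

$$\begin{aligned}\hat x&=\frac1{\Gamma+2}\Big(2x^0+\sum_{k=0}^{N-1}w_k\tilde x^k\Big),\\ \hat y&=\frac1\Gamma\Big(\frac{1-q}{q}\,y^0+\sum_{k=0}^{N-2}\frac{w_k}{q}\,\tilde y^k+\frac{1-q}{q^{2N}}\,\tilde y^{N-1}\Big).\end{aligned}\tag{3.2}$$

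Both are convex combinations, so $(\hat x,\hat y)\in\Omega$.

**Theorem 3.2** *For every problem in $\mathcal P$ and every $N\ge1$, the averages (3.2) of the iterates of (1.3)–(1.4) satisfy*

$$C_N^2\,\big(P(\hat x)-\Phi^*\big)+(C_N^2-1)\big(\Phi^*-D(\hat y)\big)\le P(x^0)-\Phi^* .\tag{3.3}$$

*In particular, $e_N(\mathcal S^*)\le C_N^{-2}$.*

*Proof* Since $E_N\ge0$ and $E_{N-1/2}\ge0$, inequality (3.1c) implies $(1-q)g_2(\tilde y^{N-1})\le E_{N-1/2}$. Multiply this by $q^{-2N}$. Add (3.1a) with weight $q^{-1}$, (3.1b) with weight $q^{-2k-2}$ for $0\le k\le N-1$, and (3.1c) with weight $q^{-2k-3}$ for $0\le k\le N-2$. All the terms $E_j$ cancel, and convexity of $g_2$ yields

$$\sum_{k=0}^{N-1}w_kg_1(\tilde x^k)+\Gamma g_2(\hat y)\le\|u^0-u\|^2 .\tag{3.4}$$

By (1.3) and strong concavity, $\Phi(x^0,y)\le P(x^0)-\frac12\|\eta^0\|^2$. Therefore

$$2g_1(x^0)\le2P(x^0)-2\Phi(x,y)-\|u^0-u\|^2 .$$

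Adding this to (3.4) and using convexity of $g_1$, we obtain

$$(\Gamma+2)g_1(\hat x)+\Gamma g_2(\hat y)\le2P(x^0)-2\Phi(x,y).$$

The terms $\Phi(x,y)$ cancel. Divide by $2\Gamma+2$ and set $t=(\Gamma+2)/(2\Gamma+2)=(1+q^{2N})/2$. For all $(x,y)\in\Omega$ we then have

$$\Big[t\Phi(\hat x,y)-\tfrac{1-t}2\|y-\hat y\|^2\Big]-\Big[(1-t)\Phi(x,\hat y)+\tfrac t2\|x-\hat x\|^2\Big]\le(2t-1)P(x^0).\tag{3.5}$$

Let $y'$ maximize $\Phi(\hat x,\cdot)$ on $\mathcal Y$ and let $x'$ minimize $\Phi(\cdot,\hat y)$ on $\mathcal X$. Choose $y=ty'+(1-t)\hat y$ and $x=(1-t)x'+t\hat x$. Strong concavity and strong convexity give

$$\begin{aligned}\Phi(\hat x,y)&\ge tP(\hat x)+(1-t)\Phi(\hat x,\hat y)+\tfrac{t(1-t)}2\|y'-\hat y\|^2,\\
\Phi(x,\hat y)&\le(1-t)D(\hat y)+t\Phi(\hat x,\hat y)-\tfrac{t(1-t)}2\|x'-\hat x\|^2 .\end{aligned}$$

When these are inserted in (3.5), the squared norms and the terms $\Phi(\hat x,\hat y)$ cancel. What remains is

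$$t^2P(\hat x)-(1-t)^2D(\hat y)\le(2t-1)P(x^0).$$

This is (3.3), because $t^2-(1-t)^2=2t-1=q^{2N}$ and $t^2/q^{2N}=C_N^2$. □

The same inequality bounds the full duality gap $P(\hat x)-D(\hat y)$ by $(P(x^0)-\Phi^*)/(C_N^2-1)$.

## 4 A Matching Lower Bound

**Theorem 4.1** *Consider a deterministic method that knows $\theta_1,\theta_2,\mathcal X,\mathcal Y$ and accesses $A$ through at most $N$ products with $A^T$ and $N+1$ products with $A$, in any order. Then the supremum of $(P(\hat x)-\Phi^*)/(P(x^0)-\Phi^*)$ over $\mathcal P$ and $x^0$ is at least $C_N^{-2}$.*

*Proof* Take $0<\lambda_0<\dots<\lambda_N\le\kappa$, and let $\ell_i$ be the value at $-1$ of the $i$th Lagrange basis polynomial for these nodes. Consider the unconstrained problem with matrix $B=\operatorname{diag}(\sqrt{\lambda_i})$, $\theta_1(x)=\frac12\|x\|^2$, $\theta_2(y)=\frac12\|y\|^2+c^Ty$ and $x^0=0$. Here

$$x_i^*=-\frac{\sqrt{\lambda_i}\,c_i}{1+\lambda_i},\qquad P(x)-\Phi^*=\frac12\sum_i(1+\lambda_i)(x_i-x_i^*)^2 .$$

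Choose $c$ so that $(1+\lambda_i)(x_i^*)^2=|\ell_i|$.

If $x\in\mathcal K:=\operatorname{span}\{Bc,B^3c,\dots,B^{2N-1}c\}$, then $x_i-x_i^*=-R(\lambda_i)x_i^*$ for a polynomial $R$ of degree at most $N$ with $R(-1)=1$. Thus $\sum_i\ell_iR(\lambda_i)=1$, and the Cauchy–Schwarz inequality gives

$$\frac{P(x)-\Phi^*}{P(0)-\Phi^*}=\frac{\sum_i|\ell_i|R(\lambda_i)^2}{\sum_i|\ell_i|}\ge\Big(\sum_i|\ell_i|\Big)^{-2}.\tag{4.1}$$

We now transfer (4.1) to the given method. Orthonormalize $Bc,B^3c,\dots$ to get $v_1,\dots,v_{N+1}$, and $c,B^2c,\dots$ to get $f_1,\dots,f_{N+1}$. In these bases $B$ is bidiagonal [7]: $Bv_j\in\operatorname{span}\{f_j,f_{j+1}\}$ and $B^Tf_j\in\operatorname{span}\{v_{j-1},v_j\}$, where $v_0=f_{N+2}=0$. Embed both bases isometrically in $\mathbb R^{2N+3}$, and let $A$ be $B$ extended by zero. The embeddings are chosen during the run as follows.

Fix $f_1$ in advance, which determines $\theta_2$. We may assume that exactly $N$ products with $A^T$ are requested. At the $k$th such request, choose $v_k$ and $f_{k+1}$ orthogonal to the earlier basis vectors and to all queries so far in their respective spaces. At the end, choose $v_{N+1}$ in the same way and also orthogonal to the output $\hat x$. By bidiagonality, every answer involves only vectors already chosen, and it agrees with the final $A$.

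The component of $\hat x$ orthogonal to all $v_j$ only increases $P$, and the remaining component lies in $\operatorname{span}\{v_1,\dots,v_N\}=\mathcal K$. So the lower bound (4.1) holds for $\hat x$.

Finally, let $\lambda_i\to\frac\kappa2(1-\cos\frac{i\pi}N)$. At the limiting nodes, $\ell_i$ has sign $(-1)^i=T_N(1-2\lambda_i/\kappa)$. Hence $\sum_i|\ell_i|\to T_N(1+2/\kappa)=C_N$. □

The initialization (1.3), followed by $N$ iterations of (1.2) and an output rule, is a method of this kind. Hence $e_N(\mathcal S)\ge C_N^{-2}$ and $\rho(\mathcal S)\ge q$ for every scheme. Parts 1 and 2 of Theorem 1.1 are proved.

## 5 Why No Other Scheme Is Optimal

Fix a scheme $\mathcal S$. An *orbit* is a sequence generated by (1.2) from an arbitrary pair $(x^0,y^0)$, which need not satisfy (1.3). A *test problem* is an unconstrained problem in $\mathcal P$ such that, for some $\delta,C>0$, each $\theta_i$ is $(1+\delta)$-strongly convex and satisfies $0\le\theta_i(v)\le C\|v\|^2$ near $v=0$. Its saddle point is the origin.

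### 5.1 Slow Orbits Cannot Be Repaired

**Lemma 5.1** *Let $0<\varrho\le1$. Suppose that some test problem has an orbit with $\|\tilde x^k\|\ge c\varrho^k$ for all $k\ge0$, where $c>0$. Then $e_N(\mathcal S)\ge c'\varrho^{2N}$ for some $c'>0$ and all $N$. In particular, $\rho(\mathcal S)\ge\varrho$.*

*Proof* Fix a smooth function $\chi$ with values in $[0,1]$, equal to $1$ for $\|w\|\le\frac12$ and to $0$ for $\|w\|\ge\frac34$. Put $\chi_{v,R}(w)=(v^Tw)\chi(w/R)$. Then $|\chi_{v,R}|\le\|v\|R$ and $\|\nabla^2\chi_{v,R}\|\le K\|v\|/R$, with $K$ independent of $v$ and $R$.

*Step 1: We may assume that (1.3) holds and $x^0\neq0$.* Run $\mathcal S$ on the scalar problem $\frac{p_1}2x^2-\sigma xy-\frac{p_2}2y^2$ from the point $(1,-\sigma/p_2)$, which satisfies (1.3). For $\sigma=0$, the iteration matrix has eigenvalues $1-\alpha p_1/(p_1+r)$ and $1-\beta p_2/(p_2+s)$. Choose $p_1,p_2>1$ so that their moduli differ from each other and from $1$. This property persists for small $\sigma>0$, and then $|\tilde y^k|$ tends to $0$ or to $\infty$.

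The scalar predictors are

$$\tilde x^k=\frac{rx^k+\sigma y^k}{p_1+r},\qquad\tilde y^k=\frac{sy^k-\sigma\bar x^k}{p_2+s}.$$

Since $1+\tau\ne0$, induction shows that $\tilde y^k$ is a polynomial in $\sigma$ of degree exactly $2k+3$. Avoiding a countable set of values of $\sigma$, we can thus ensure that $\tilde y^k\ne y^0$ for all $k$. Then $y^0$ has a positive distance $c_1$ from $\{0,\tilde y^0,\tilde y^1,\dots\}$.

Form the direct sum of the given problem and this scalar problem, and pair the given orbit with $M$ times the scalar orbit. The result is an orbit of a test problem, and it still satisfies $\|\tilde x^k\|\ge c\varrho^k$. Its starting point has $x^0\neq0$ and

$$-Ax^0-v\in\partial\theta_2(y^0)$$

for a vector $v$ independent of $M$.

Now add $\chi_{v,c_1M}(y-y^0)$ to $\theta_2$. For large $M$ the Hessian of this term is so small that the modulus of strong convexity remains above $1$. The term vanishes near $0$ and near every $\tilde y^k$. We therefore still have a test problem with the same orbit. Since now $-Ax^0\in\partial\theta_2(y^0)$, condition (1.3) holds.

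*Step 2: Two problems with the same iterates.* We have $P\ge0$, and $\theta_2(y)\ge\frac12\|y\|^2$. After decreasing $c$, we may assume that $\|x^0\|\ge c$ and that $P(x)\le C'\|x\|^2$ for $\|x\|\le c$, with some $C'>0$. Fix $0<\varepsilon\le\min\{\delta/K,C'\}$.

Given $N$, put $R=c\varrho^N$, take $v$ with $\|v\|=\varepsilon R$, and replace $\theta_1$ by $\theta_1\pm\chi_{v,R}$. Both problems belong to $\mathcal P$. The perturbation vanishes near $\tilde x^0,\dots,\tilde x^{N-1}$, so the first $N$ iterations are unchanged, and any output rule returns the same $\hat x$ for both.

The primal objectives $P^\pm=P\pm\chi_{v,R}$ satisfy

$$\min P^\pm\le P^\pm\Big(\mp\frac v{2C'}\Big)\le-\frac{\varepsilon^2R^2}{4C'},\qquad P^+(\hat x)+P^-(\hat x)=2P(\hat x)\ge0 .$$

For one of the two signs, the final error is therefore at least $\varepsilon^2c^2\varrho^{2N}/(4C')$. Both initial errors are positive and at most $P(x^0)+\varepsilon c^2$, which does not depend on $N$. □

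### 5.2 Rotating Orbits

Identify $\mathbb R^2$ with $\mathbb C$, let $A=\sigma I$ with $0<\sigma\le\sqrt\kappa$, and put

$$a=\frac\alpha{1+r},\qquad b=\frac\beta{1+s},\qquad\gamma=\frac{1+\tau}\alpha .$$

We look for orbits of the form $x^k=z^kX$, $y^k=z^kY$. The correction and extrapolation steps require

$$\tilde x^k=\frac{z-1+\alpha}\alpha\,x^k,\qquad\tilde y^k=\frac{z-1+\beta}\beta\,y^k,\qquad\bar x^k=\big(1+\gamma(z-1)\big)x^k.\tag{5.1}$$

Suppose that, for some $d_1,d_2\in\mathbb C$ and all $k\ge0$,

$$\big(1+(1+r)d_1\big)\tilde x^k\in\partial\theta_1(\tilde x^k),\qquad\big(1+(1+s)d_2\big)\tilde y^k\in\partial\theta_2(\tilde y^k).\tag{5.2}$$

Then the optimality conditions of the two subproblems hold provided that

$$\begin{aligned}\big[z-1+a+d_1(z-1+\alpha)\big]X&=a\sigma Y,\\ \big[z-1+b+d_2(z-1+\beta)\big]Y&=-b\sigma\big(1+\gamma(z-1)\big)X .\end{aligned}$$

This system has a solution with any prescribed $X$ whenever

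$$\big[z-1+a+d_1(z-1+\alpha)\big]\big[z-1+b+d_2(z-1+\beta)\big]+ab\sigma^2\big(1+\gamma(z-1)\big)=0.\tag{5.3}$$

If the first bracket is nonzero, $Y$ may be prescribed instead. Note that (5.3) is unchanged when $(a,\alpha,d_1)$ and $(b,\beta,d_2)$ are exchanged. If $d_i$ is real and positive, the corresponding inclusion in (5.2) is satisfied by a multiple of $|\cdot|^2$ that is allowed in a test problem.

**Lemma 5.2** *Let $\rho=\rho(\mathcal S)<1$. Then both roots of*

$$\psi(z)=(z-1+a)(z-1+b)+ab\kappa\big(1+\gamma(z-1)\big)$$

*have modulus at most $\rho$. Moreover,*

$$1-\rho\le a<\alpha\le1+\rho,\qquad1-\rho\le b<\beta\le1+\rho,\qquad(1+\kappa)ab\le(1+\rho)^2.\tag{5.4}$$

*Proof* We claim that for all real $d_1,d_2\ge0$ and $\sigma\in[0,\sqrt\kappa]$, the roots of (5.3) have modulus at most $\rho$. Otherwise, by continuity, there is a root with $|z|>\rho$ for all $(d_1,d_2,\sigma)$ in a nonempty open subset of $(0,\infty)^2\times(0,\sqrt\kappa)$. At $z=1-\alpha$, the left-hand side of (5.3) equals

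$$(a-\alpha)\big(b-\alpha+d_2(\beta-\alpha)\big)-ab\tau\sigma^2 .$$

This polynomial in $(d_2,\sigma)$ is not identically zero, because $a\ne\alpha$ and $b\ne\beta$. We may thus choose the parameters so that $z\ne1-\alpha$. By (5.1), a quadratic test problem then has an orbit with $|\tilde x^k|=|z|^k$. Lemma 5.1 gives $\rho\ge\min\{|z|,1\}>\rho$, a contradiction.

The statement about $\psi$ is the case $d_1=d_2=0$, $\sigma^2=\kappa$ of the claim. It implies $(1+\kappa)ab=\psi(1)\le(1+\rho)^2$. The other bounds follow by taking $\sigma=0$, first with $d_i=0$ and then with $d_i\to\infty$. □

### 5.3 Proof of Part 3 of Theorem 1.1

We know that $\rho(\mathcal S)\ge q$. Assume that $\rho(\mathcal S)=q$; we must show that $\mathcal S=\mathcal S^*$.

Since $(1+\kappa)(1-q)^2=(1+q)^2$, the bounds (5.4) force $a=b=1-q$ and $\psi(1)=(1+q)^2$. Both roots of $\psi$ must then equal $-q$. Thus $q^2=\psi(0)=q^2+4q(1-\gamma)$, and we have

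$$a=b=1-q,\qquad\gamma=1,\qquad\alpha,\beta\le1+q.\tag{5.5}$$

On unconstrained problems with $\theta_i=\frac12\|\cdot\|^2$, every scheme satisfying (5.5) reduces to the same optimal SOR iteration. To determine $\alpha$ and $\beta$, we use a nonquadratic function.

For $\nu\in\mathbb R$, define

$$W_\nu(x)=|x|^2\sin(\arg x-\nu\log|x|),\qquad W_\nu(0)=0 .$$

This function is continuously differentiable on $\mathbb C$, and its second derivatives on $\mathbb C\setminus\{0\}$ are bounded. Hence $\nabla W_\nu$ is Lipschitz continuous, uniformly for $\nu$ in a bounded set. On the spiral $\arg x\equiv\nu\log|x|\pmod{2\pi}$ we have $\nabla W_\nu(x)=(\mathrm i-\nu)x$.

Suppose that $\alpha<1+q$. Take $\sigma^2=\kappa$ and $z=-q+\mathrm it$ with small $t>0$, so that $q<|z|<1$. For $d_2=0$, equation (5.3) reads $(z+q)^2+d_1(z-q)(z-1+\alpha)=0$. Its solution satisfies

$$\frac{d_1}{t^2}\to\frac1{2q(1+q-\alpha)}>0\qquad(t\downarrow0).\tag{5.6}$$

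Put $\nu=\arg z/\log|z|$ with $\arg z\in(0,\pi)$. This number stays bounded as $t\downarrow0$, so the gradients $\nabla W_\nu$ have a common Lipschitz constant $K$. Write

$$(1+r)d_1=\delta+\varepsilon(\mathrm i-\nu),\qquad\delta,\varepsilon\in\mathbb R .$$

By (5.6), $\delta>0$ for small $t$, and $\varepsilon/\delta\to0$. Fix $t$ such that $K|\varepsilon|<\delta$.

Keeping $z$ fixed, replace $d_2=0$ by a small positive number and solve (5.3) for $d_1$ again. By continuity, the new values of $\delta$ and $\varepsilon$ still satisfy $K|\varepsilon|<\delta$. Therefore

$$\theta_1(x)=\tfrac{1+\delta}2|x|^2+\varepsilon W_\nu(x),\qquad\theta_2(y)=\tfrac{1+(1+s)d_2}2|y|^2$$

define a test problem. Choose $X$ so that $\tilde x^k=z^k$. These points lie on the spiral, so (5.2) holds and we have an orbit. Lemma 5.1 gives $\rho(\mathcal S)\ge|z|>q$, a contradiction. Hence $\alpha=1+q$.

If $\beta<1+q$, we repeat the construction with the variables exchanged and $\tilde y^k=z^k$. The product of the brackets in (5.3) is $-4qz\ne0$, so $Y$ can be prescribed and $X\ne0$. Since $z\ne1-\alpha$, the modulus $|\tilde x^k|$ is again a positive multiple of $|z|^k$, and Lemma 5.1 gives the same contradiction.

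Thus $\alpha=\beta=1+q$. By (5.5), $\tau=q$ and $r=s=2q/(1-q)$. □

The problems used in this proof are unconstrained, have Lipschitz continuous gradients, and have $n=m=3$. The two problems in Step 2 of Lemma 5.1 share $A$ and $\theta_2$, so part 3 holds even for output rules that know both completely.

## 6 The Cost of Leaving the Symmetric Scheme

If $\rho(\mathcal S)<1$, then guaranteeing a small relative error takes asymptotically at least $\log q/\log\rho(\mathcal S)$ times as many iterations with $\mathcal S$ as with $\mathcal S^*$. Since $\sqrt\kappa\,(1-q)\to2$ as $\kappa\to\infty$, we compare $\sqrt\kappa\,(1-\rho(\mathcal S))$ with $2$.

We shall use periodic orbits. Let $v^k$ and $h^k$ be periodic sequences of vectors such that

$$(h^k)^T(v^j-v^k)\le0<(h^k)^Tv^k\qquad\text{for all }j,k.\tag{6.1}$$

Then $\varphi(v)=\max\{0,\max_k(h^k)^T(v-v^k)\}$ is convex, vanishes near $0$, and has $h^k\in\partial\varphi(v^k)$. Consequently, for $\delta,R>0$, the function

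$$\theta(v)=\tfrac12\|v\|^2+R\big(\tfrac\delta2\|v\|^2+\varphi(v)\big)\tag{6.2}$$

is allowed in a test problem, and $v^k+R(\delta v^k+h^k)\in\partial\theta(v^k)$.

### 6.1 General Study

**Lemma 6.1** *For each $\vartheta\in[-1,1)$ there are an integer $J\ge1$ and real numbers $c_1,\dots,c_J$ with the following property. With $\omega_l=2\pi l/(2J+1)$, the function*

$$G(j)=\sum_{l=1}^Jc_l\Big[\sin\big((j+\tfrac12)\omega_l\big)+\vartheta\sin\big((j-\tfrac12)\omega_l\big)\Big]$$

*satisfies $G(0)>0$ and $G(j)<G(0)$ for all integers $j$ with $0<|j|\le J$.*

*Proof* Take an integer $M>1/(1-\vartheta)$. Put $J=2M-1$ and $f_i=1-\lceil i/2\rceil/M$ for $0\le i\le J$, and define

$$F\big(\pm(i+\tfrac12)\big)=\pm(-1)^if_i .$$

Since $f_J=0$, $F$ extends to an odd function of period $2J+1$ on $\mathbb Z+\frac12$. It therefore has an expansion $F(t)=\sum_{l=1}^Jc_l\sin(\omega_lt)$. With these coefficients, $G(j)=F(j+\frac12)+\vartheta F(j-\frac12)$ and $G(0)=1-\vartheta$.

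For even $i\ge2$ we have $f_i=f_{i-1}<1$, so $G(\pm i)=(1-\vartheta)f_i<G(0)$. For odd $i$ we have $f_{i-1}=f_i+1/M$, so

$$G(i)=\vartheta f_{i-1}-f_i\le1/M<G(0),\qquad G(-i)=\vartheta f_i-f_{i-1}\le0 .\qquad\square$$

**Theorem 6.2** *Under the normalization (2.1), let $\kappa\to\infty$ along a sequence, and let $\mathcal S=\mathcal S_\kappa$ be schemes with $\sqrt\kappa\,(1-\rho(\mathcal S))\to2$. Then*

$$\tau\to1,\qquad\alpha\to2,\qquad\beta\to2,\qquad r/\sqrt\kappa\to1,\qquad s/\sqrt\kappa\to1 .$$

*Proof* For large $\kappa$ we have $\rho(\mathcal S)<1$, so Lemma 5.2 applies. By (5.4), $\sqrt\kappa\,a\to2$, $\sqrt\kappa\,b\to2$ and $0<\alpha,\beta<2$. The roots of $\psi$ lie in the unit disc and $\psi(1)\to4$, so both tend to $-1$. Hence

$$\psi(0)=(1-a)(1-b)+ab\kappa(1-\gamma)\to1,$$

which gives $\gamma\to1$. Since $\tau=\gamma\alpha-1$, $1+r=\alpha/a$ and $1+s=\beta/b$, it remains to prove that $\alpha,\beta\to2$.

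Suppose that $\alpha-1\to\vartheta\in[-1,1)$ along a subsequence. Take the data of Lemma 6.1 and put

$$z_l=e^{\mathrm i\omega_l},\qquad\zeta_l=-\mathrm i\big(e^{\mathrm i\omega_l/2}+\vartheta e^{-\mathrm i\omega_l/2}\big)\ne0 .$$

Then $G(j)=\sum_lc_l\operatorname{Re}(\zeta_lz_l^j)$.

For fixed $\lambda_l\in(0,4)$, let $\sigma_l^2=\lambda_l/(ab)$, which is less than $\kappa$ for large $\kappa$. Let $d_{1,l}$ solve (5.3) with $z=z_l$, $\sigma=\sigma_l$ and $d_2=1/\kappa$. The limiting equation is

$$\big[z_l-1+d(z_l+\vartheta)\big](z_l-1)+\lambda_lz_l=0,$$

and hence

$$d_{1,l}\to d_l^\infty=\frac{\lambda_l-4\sin^2(\omega_l/2)}{2\zeta_l\sin(\omega_l/2)} .$$

The conjugate of $d_l^\infty$ is a real multiple of $\zeta_l$. Because $0<4\sin^2(\omega_l/2)<4$, this multiple can be given either sign by the choice of $\lambda_l$. We can thus choose $\lambda_l$ and $V_l\ge0$ so that $V_l^2\,\overline{d_l^\infty}=c_l\zeta_l$.

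In $\mathbb C^J=\mathbb R^{2J}$, put

$$v^k=(V_lz_l^k)_l,\qquad h^k=\big((d_{1,l}-1/\kappa)V_lz_l^k\big)_l .$$

These sequences have period $2J+1$, and $(h^k)^Tv^j\to G(j-k)$. By Lemma 6.1, condition (6.1) holds for large $\kappa$.

Let $\theta_1$ be (6.2) with $R=1+r$ and $\delta=1/\kappa$. Let $\theta_2$ be the quadratic function corresponding to $d_2=1/\kappa$, and let $A=\operatorname{diag}(\sigma_l)$. The construction of Sect. 5.2 applies in each complex coordinate and gives an orbit of this test problem with $\tilde x^k=v^k$. As $\|v^k\|$ is a positive constant, Lemma 5.1 yields $\rho(\mathcal S)=1$, a contradiction. Hence $\alpha\to2$.

For $\beta$, exchange the variables and prescribe $\tilde y^k=v^k$. This is possible because the first bracket in (5.3) now tends to $z_l-1\ne0$. Each coordinate with $V_l\ne0$ has $X\neq0$, and $z_l$ is not real. By (5.1), $\|\tilde x^k\|$ is again a positive constant, and the same contradiction follows. □

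### 6.2 Special Cases

For the best known members of the framework, the loss can be made explicit.

**Theorem 6.3** *For every $\kappa>0$ and all $r,s>0$ and $\tau\ge0$, the following hold.*

1. *If $\alpha<2+2\tau$, then $\displaystyle\rho(\mathcal S)\ge1-\frac2{\sqrt\kappa}\sqrt{\frac\alpha{2+2\tau-\alpha}}$.*
2. *If $\alpha=\beta=1$, then $\rho(\mathcal S)\ge1-\sqrt{3/\kappa}$.*

*Proof* We may assume that $\rho=\rho(\mathcal S)<1$. Lemma 5.2 gives $\psi(-1)\ge0$. Under the hypothesis of part 1 we have $2\gamma>1$, and therefore

$$(1-\rho)^2\kappa(2\gamma-1)\le ab\kappa(2\gamma-1)\le(2-a)(2-b)\le4 .$$

This proves part 1.

Suppose that part 2 fails. By (5.4), $ab\kappa=3(1+\delta)^2$ for some $\delta>0$. Take $\sigma^2=\kappa$ and $z=e^{2\pi\mathrm i/3}$. Put $\zeta=-1/z=e^{\pi\mathrm i/3}$ and $\Delta=1+\zeta$, so that $\Delta^2=3\zeta$. After division by $z^2$, equation (5.3) becomes

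$$(\Delta-a\zeta+d_1)(\Delta-b\zeta+d_2)=(1+\delta)^2\Delta^2(1+\tau\Delta).$$

It is solved by $d_i=\delta+c_i\zeta$ with

$$c_1=a+\delta+3(1+\delta)\tau>0,\qquad c_2=b+\delta>0,$$

since the two factors then equal $(1+\delta)\Delta(1+\tau\Delta)$ and $(1+\delta)\Delta$.

With $X=1$, the points $\tilde x^k$ and $\tilde y^k$ in (5.1) both have the form $v^k=Vz^k$ with $V\ne0$. For $h^k=c_i\zeta v^k$ we have

$$(h^k)^Tv^j=c_i|V|^2\cos\Big(\frac{2\pi(j-k)}3-\frac\pi3\Big),$$

which is positive and maximal at $j=k$. So (6.1) holds. The functions (6.2), with $R=1+r$ and $R=1+s$ respectively, form a test problem satisfying (5.2). Lemma 5.1 gives $\rho=1$, a contradiction. □

Table 1 lists the consequences. Its first three rows are the schemes tested numerically in [10].

**Table 1** Lower bounds, as $\kappa\to\infty$, on the worst-case iteration count relative to (1.4), valid for all $r,s>0$ and all output rules

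| Scheme | Parameters | Factor |
|---|---|---|
| Relaxed PDHG | $\tau=1$, $\alpha=\beta=1.8$ | $\sqrt{11}/3\approx1.11$ |
| Golden-ratio scheme | $\tau=(\sqrt5-1)/2$, $\alpha=1$, $\beta=1+\tau$ | $5^{1/4}\approx1.50$ |
| Standard PDHG | $\tau=\alpha=\beta=1$ | $\sqrt3\approx1.73$ |
| Any PDHG without correction | $\tau\ge0$, $\alpha=\beta=1$ | $2/\sqrt3\approx1.15$ |

## 7 Conclusions

For strongly convex–concave problems, worst-case optimality forces symmetry within the framework of He, Ma and Yuan. The scheme (1.4), with the initialization (1.3) and a weighted average, attains the best dimension-independent objective guarantee of any deterministic method at every iteration. Every other choice of constants has a strictly worse linear rate, whatever is done with its iterates. For ill-conditioned problems, the correction step gains a constant factor that no constant choice of the proximal and extrapolation parameters can provide.

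These are worst-case statements, and (1.4) requires $\mu_1$, $\mu_2$ and $L$ to be known. We claim no uniqueness for variable parameters or for methods with longer memory. Whether an analogue of Theorem 6.2 holds for variable parameters remains open.
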